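\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{The Speed of Lyapunov-based Event-triggered Consensus on Asymmetric and Reducible Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For single-integrator consensus on a fixed directed graph, the standard Lyapunov analysis of a triggering rule gives a rate governed by the gap of the symmetrized Laplacian. Continuous control can be quadratically faster than this gap suggests. We show that dissipative triggering keeps the faster speed, up to constants. Let $T$ be the time that continuous control needs to halve the weighted Euclidean disagreement from every initial state. On a strongly connected graph, every Zeno-free centralized rule that never increases the standard Lyapunov function halves that function, in the worst case, in a time between $T/1000$ and $64T$. For Zeno-free asynchronous broadcasts, a dissipation inequality with margin $\sigma$ and holding time $H$ gives exponential convergence at rate $c\sigma/(T+H)$, where $c>0$ is an absolute but very small constant. Under componentwise dissipation the same rate holds on every graph with a spanning tree, with a graph-dependent prefactor and with $T$ taken over the components. The main tool is a Poincar\'e inequality that holds along every sampled trajectory, whatever the triggering times. Its proof rests on total positivity. Examples show that neither $\sigma$ nor $H$ can be removed.
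\end{abstract}

\section{Introduction}
In the consensus problem, a group of agents must agree on a number while each hears only its in-neighbors \cite{OM}. Event-triggered control \cite{Tab,DFJ} saves communication by holding each transmitted value until a test fails. The usual test is designed so that the weighted variance $V$ of the states keeps decreasing. See \cite{NGC} for a survey.

In \cite{YLC}, Yi, Lu and Chen construct centralized rules of this kind for directed graphs with a spanning tree. In \cite{NC}, Nowzari and Cort\'es give a distributed rule for weight-balanced graphs. In \cite{BN}, Berneburg and Nowzari obtain a positive minimum inter-event time by using an internal variable, a device also studied in \cite{Gir}. The rates proved in \cite{YLC,NC} are governed by the spectral gap $\lambda$ of the symmetrized Laplacian. Rules with a prescribed exponentially decaying threshold \cite{SDJ,YRLC} inherit the rate of that threshold, but this rate has to be chosen from the spectrum in advance.

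However, $\lambda$ does not describe the speed of a directed network. On suitable graphs with $m$ agents, continuous control takes time of order $m$ although $1/\lambda$ is of order $m^2$ \cite{DHN}. This effect has been used to accelerate averaging \cite{JSS}. It comes from transport along the directed links, which the derivative of $V$ does not see and which long holding intervals distort. A rule might therefore keep $V$ decreasing and still lose the whole gain. Yi, Lu and Chen point out that their estimate does not determine how the triggering parameter affects the speed \cite[Remark 1]{YLC}. To their surprise, their simulations show no slowdown as the rules become more permissive.

In this paper we prove that the gain is not lost. The correct time scale is the relaxation time $T$ of continuous control (Definition \ref{defT}). On a strongly connected graph it is at most $(\ln2)/\lambda$, and it can be of order $\lambda^{-1/2}$. Throughout, the graph is fixed, there is no delay or noise, and events do not accumulate.

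Firstly, for centralized triggering on a strongly connected graph, we compare the decrease of $V$ from both sides with that of continuous control stopped at a random time (Theorem \ref{thmC}). It follows that every rule with nonincreasing $V$ has a worst-case halving time of order $T$. For a fixed parameter, the self-triggered rule of \cite[Theorem 6]{YLC} with maximal steps needs, in the worst case, at most a constant times as many events as the periodic rule of that paper.

Secondly, we let the agents broadcast asynchronously. Our main result, Theorem \ref{thmP}, is a time-integrated Poincar\'e inequality with $T$ in place of $1/\lambda$, valid for arbitrary triggering times. It turns a dissipation inequality with margin $\sigma$ and holding time $H$ (Definition \ref{defD}) into the rate $c\sigma/(T+H)$, with $c$ absolute (Theorem \ref{thmI}). Thus a dissipative rule may hold values for a time comparable to $T$ itself. Finally, we obtain the same rate for reducible topologies under componentwise dissipation, with a prefactor that depends on the graph (Theorem \ref{thmR}). We know of no earlier bound in terms of $T$ for such rules.

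Time-integrated Poincar\'e inequalities are a known route to fast convergence of kinetic equations \cite{AAMN}, and relaxation times like $T$ are used in \cite{EL}. Those works concern the exact flow. With asynchronous sampling there is a new difficulty: one must show that an arbitrarily long product of projections cannot move a function while nearly preserving its norm. For general conditional expectations it can \cite{Kom}. We show that for averages over intervals it cannot (Lemmas \ref{lemTP} and \ref{lemL2}).

Section 2 contains definitions and lemmas. Sections 3 and 4 treat centralized and distributed triggering. Section 5 gives three examples, and Section 6 concludes.

\section{Preliminaries}
Let $\mathcal G$ have $m\ge2$ agents and weights $a_{ij}\ge0$, $a_{ii}=0$, where $a_{ij}>0$ means that $i$ hears $j$. Put $d_i=\sum_ja_{ij}$, $d=\max_id_i$ and, as in \cite{YLC}, $L=(a_{ij})-\operatorname{diag}(d_i)$. We assume that $\mathcal G$ has a spanning tree. Number the strongly connected components $p=1,\dots,K$ so that $L=(L^{p,q})$ is block upper triangular, and write $B_p=L^{p,p}$. Component $K$ is the root.

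Let $\xi^p$ be the positive left null vector, with sum one, of the Laplacian of the subgraph induced on component $p$. On that component put $\langle v,z\rangle=\sum_i\xi^p_iv_iz_i$ and $\|v\|^2=\langle v,v\rangle$. Then
\begin{equation}\label{dir}
\En_p(v):=-\langle v,B_pv\rangle=\frac12\sum_{i,j\in p}\xi^p_ia_{ij}(v_i-v_j)^2+\sum_{i\in p,\ j\notin p}\xi^p_ia_{ij}v_i^2 .
\end{equation}
For $s\ge0$ the matrix $e^{sB_p}$ is entrywise nonnegative, and
\begin{equation}\label{sub}
e^{sB_p}\one\le\one,\qquad (\xi^p)^\top e^{sB_p}\le(\xi^p)^\top .
\end{equation}
Let $\mathcal X_p$ be the whole state space of component $p$ if $p<K$, and let $\mathcal X_K=\{v:\langle v,\one\rangle=0\}$. The space $\mathcal X_p$ is invariant under $B_p$, and $\En_p$ is positive definite on it.

\begin{definition}\label{defT}
The relaxation time $T$ is the least $t$ such that $\|e^{tB_p}v\|\le\frac12\|v\|$ for all $p$ and all $v\in\mathcal X_p$.
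\end{definition}

If $K=1$ and $\lambda=\min\{\En_1(v):v\in\mathcal X_1,\ \|v\|=1\}$, then $T\le(\ln2)/\lambda$ by Gronwall's inequality.

\begin{lemma}\label{lem1}
For $0\ne v\in\mathcal X_p$ we have $\|e^{sB_p}v\|\le2^{-\lfloor s/T\rfloor}\|v\|$ and
\[
\frac1{2d}\le\tau_p(v):=\frac{\En_p(v)}{\|B_pv\|^2}\le2T .
\]
\end{lemma}
\begin{proof}
By (\ref{dir}), $e^{sB_p}$ is a contraction, which gives the first claim. The Cauchy--Schwarz inequality in each row gives $\|B_pv\|^2\le2d\,\En_p(v)$. Finally $v=-\int_0^\infty e^{sB_p}B_pv\,ds$, so $\|v\|\le2T\|B_pv\|$ and $\En_p(v)\le2T\|B_pv\|^2$.
\end{proof}

The next two lemmas concern functions of one real variable, which will be time. All partitions are finite partitions into half-open intervals. An \emph{averaging} on a bounded interval $\Omega$ is the operator that replaces a function by its mean on each interval of some partition of $\Omega$. The second step of the following proof is the threshold argument of Karlin and Rubin \cite{KR}.

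\begin{lemma}\label{lemTP}
Let $M(s,t)$ be the kernel of a product of finitely many averagings on $\Omega$. For all step functions $f,g$,
\[
\int_\Omega|f-g|\le21\iint M(s,t)\,|g(s)-f(t)|\,ds\,dt .
\]
\end{lemma}
\begin{proof}
(1) The kernel $M$ is a nonnegative step function, and both marginals of $\mu=M\,ds\,dt$ are Lebesgue measure. Moreover,
\[
M(s,t')M(s',t)\le M(s,t)M(s',t')\qquad(s<s',\ t<t').
\]
For one averaging, the left side vanishes unless all four points lie in the same interval, and then equality holds. The inequality passes to products by the Cauchy--Binet formula; it is total positivity of order two \cite{Kar}. Writing $M(s,F)=\int_FM(s,t)\,dt$, we get
\begin{equation}\label{tp}
M(s,F')M(s',F)\le M(s,F)M(s',F')\quad\text{if $s<s'$ and $F$ lies to the left of $F'$.}
\end{equation}

By integrating over level sets, it suffices to treat $g=1_X$ and $f=1_Y$. Put
\[
\epsilon(s)=\int M(s,t)\,|1_X(s)-1_Y(t)|\,dt,\qquad\eta=\int_\Omega\epsilon .
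\]
Call $s$ \emph{good} if $\epsilon(s)\le1/4$. The other points have measure at most $4\eta$, so we may assume that good points exist. Cut $\Omega$ at $p_0<\dots<p_n$ into intervals $I_1,\dots,I_n$ such that each contains good points, the good points of $I_k$ are either all in $X$ or all outside $X$, and these two cases alternate with $k$.

(2) For $1\le k<n$, let $q_k$ be the least $q$ such that $M(s,(q,\infty))\le\epsilon(s)$ for all good $s\in I_k$. We claim that
\begin{equation}\label{np}
M(s',(-\infty,q_k])\le\epsilon(s')\quad\text{for all good }s'\in I_{k+1}.
\end{equation}
Let $Y^*=Y$ if the good points of $I_{k+1}$ are in $X$, and $Y^*=\Omega\setminus Y$ otherwise. Then $\epsilon(s)=M(s,Y^*)$ for good $s\in I_k$, and $\epsilon(s')=1-M(s',Y^*)$. Take $q<q_k$, $F=Y^*\cap(-\infty,q]$ and $F'=(q,\infty)\setminus Y^*$. Some good $s\in I_k$ has $M(s,(q,\infty))>M(s,Y^*)$, that is, $M(s,F')>M(s,F)$. By (\ref{tp}), $M(s',F)\le M(s',F')$, that is, $M(s',Y^*)\le M(s',(q,\infty))$. Letting $q\uparrow q_k$ proves (\ref{np}).

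Put $q_0=p_0$ and $q_n=p_n$. For good $s\in I_k$, the measure $M(s,\cdot)$ gives mass at most $\epsilon(s)\le1/4$ to each of $(-\infty,q_{k-1}]$ and $(q_k,\infty)$. Hence $q_{k-1}<q_k$. With $J_k=[q_{k-1},q_k)$ we have $M(s,\Omega\setminus J_k)\le4\epsilon(s)$ for every $s\in I_k$, good or not.

(3) Let $s\in I_k$ and $l>k$. Apply (\ref{tp}) with a good $s'\in I_l$, $F=J_l$ and $F'=(q_l,\infty)$. Since $M(s',F)\ge1/2$ and $M(s',F')\le1/4$, we get $M(s,F')\le\frac12M(s,J_l)$. Therefore
\[
M(s,(q_l,\infty))\le\tfrac13M(s,(q_{l-1},\infty)).
\]
The left tails decrease in the same way. Summing the two geometric series gives
\[
\sum_l|l-k|\,M(s,J_l)\le\tfrac32M(s,\Omega\setminus J_k)\le6\epsilon(s).
\]
Thus $D:=\sum_{k,l}|k-l|\,\mu(I_k\times J_l)\le6\eta$.

(4) Since $p_k-q_k=\mu\{s<p_k\}-\mu\{t<q_k\}$, we have $\sum_k|p_k-q_k|\le D$. Let $X'$ be the union of those $I_k$ whose good points lie in $X$, and let $Y'$ be the union of the $J_k$ with the same indices. Then $|X\triangle X'|\le4\eta$ and $|X'\triangle Y'|\le\sum_k|p_k-q_k|\le6\eta$. Passing from $1_Y(t)$ to $1_X(s)$, then to $1_{X'}(s)$, and then to $1_{Y'}(t)$ in $L^1(\mu)$ gives $|Y\triangle Y'|\le\eta+4\eta+D\le11\eta$. Hence $|X\triangle Y|\le21\eta$.
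\end{proof}

We pass to $L^2$ by the squaring device familiar from Cheeger's inequality.

\begin{lemma}\label{lemL2}
Let $M_0$ be a finite product of orthogonal projections of $L^2(\R)$, each onto the span of the indicators of finitely many disjoint bounded intervals. For step functions $f,g$ of bounded support put
\[
\kappa=\int(f^2+g^2),\qquad\eta=\kappa-2\int g\,M_0f .
\]
Then $\eta\ge0$ and $\int(f-g)^2\le84\sqrt{\eta\kappa}$.
\end{lemma}
\begin{proof}
Take $\Omega$ containing all the supports and intervals, and complete each family of intervals to a partition of $\Omega$. The product of the resulting averagings has a kernel $M\ge M_0\ge0$. With $g=g(s)$ and $f=f(t)$,
\[
\eta=\iint(g-f)^2M_0+\iint(g^2+f^2)(M-M_0)\ge\frac12\iint(g-f)^2M .
\]
For real $a,b$ we have $\frac12(a-b)^2\le\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|)$. Lemma \ref{lemTP} for $f|f|$ and $g|g|$, followed by Cauchy--Schwarz, gives $\int(f-g)^2\le42\sqrt{2\eta}\sqrt{2\kappa}$.
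\end{proof}

\noindent{\bf Notations}: We study the system
\begin{equation}\label{sys}
\dot x_i(t)=\sum_jL_{ij}\hat x_j(t),\qquad \hat x_j(t)=x_j(t^j_k)\ \text{ for }t\in[t^j_k,t^j_{k+1}),
\end{equation}
where $t^j_0=0$ and every bounded interval contains finitely many events. The value $\nu=(\xi^K)^\top x^K(t)$ is constant. Put
\[
y=x-\nu\one,\qquad u=\hat x-\nu\one,\qquad e=u-y .
\]
A superscript $p$ denotes restriction to component $p$. When $K=1$ we drop the index and put $V=\|y\|^2$, which is twice the Lyapunov function of \cite{YLC}.

\section{Centralized event-triggered control}
In this section $\mathcal G$ is strongly connected and all agents share the triggering times $t_k$. Write $y_k=y(t_k)$. Between events,
\[
\tfrac12\dot V(t)=-\En(y_k)+(t-t_k)\|Ly_k\|^2 .
\]
We consider the condition
\begin{equation}\label{win}
t_{k+1}-t_k\le\gamma\,\tau(y_k)\quad\text{whenever }y_k\ne0 .
\end{equation}
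For $\gamma<1$ this is the rule of \cite[Theorem 6]{YLC}. For $\gamma=1$ it says exactly that $V$ is nonincreasing, so it also includes the rules of \cite[Theorem 1 and Corollary 1]{YLC}. Let
\[
\Delta(s)=\|y_0\|^2-\|e^{sL}y_0\|^2
\]
be the decrease of $V$ under continuous control. We compare the two decreases by pairing the sampled system, which is the explicit Euler method, with the implicit Euler method. The latter has a classical representation as the flow at a random time.

\begin{theorem}\label{thmC}
Suppose that $\mathcal G$ is strongly connected and (\ref{win}) holds with $0<\gamma<2$. Let the events cut $[0,t]$ into pieces of lengths $h_0,\dots,h_{N-1}$. Let $S=\sum_kh_k\zeta_k$, where the $\zeta_k$ are independent exponential variables of mean one, so that $\E S=t$. Then
\[
\Gamma^{-1}\,\E\Delta(S)\le V(0)-V(t)\le\Gamma\,\E\Delta(S),\qquad
\Gamma=\frac{\sqrt2+\sqrt\gamma}{\sqrt2-\sqrt\gamma}.
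\]
\end{theorem}
\begin{proof}
Regard $t$ as the event $t_N$; this preserves (\ref{win}). Then $y_{k+1}=y_k+h_kLy_k$. Define $z_0=y_0$ and $z_{k+1}=z_k+h_kLz_{k+1}$, and put
\[
D_y=2\sum_kh_k\En(y_k),\quad Q_y=\sum_k\|y_{k+1}-y_k\|^2,
\]
\[
D_z=2\sum_kh_k\En(z_{k+1}),\quad Q_z=\sum_k\|z_{k+1}-z_k\|^2 .
\]
Expanding squares gives $V(0)-V(t)=D_y-Q_y$ and $\|y_0\|^2-\|z_N\|^2=D_z+Q_z$. Condition (\ref{win}) gives $Q_y\le\frac\gamma2D_y$.

Let $v_k=y_k-z_{k+1}$. Then $y_{k+1}-z_{k+1}=v_k+h_kLy_k$ and $y_k-z_k=v_k+h_kLz_{k+1}$. Subtracting the squared norms and summing over $k$, we obtain
\[
\|y_N-z_N\|^2+2\sum_kh_k\En(v_k)+Q_z=Q_y .
\]
Since $\sqrt\En$ is a seminorm, Minkowski's inequality gives
\begin{equation}\label{mink}
\sqrt{D_y}-\sqrt{Q_y}\le\sqrt{D_z},\qquad\sqrt{D_z+Q_z}\le\sqrt{D_y}+\sqrt{Q_y}.
\end{equation}

Put $S_k=\sum_{j<k}h_j\zeta_j$. As $(I-hL)^{-1}=\E e^{h\zeta L}$, we have $z_k=\E e^{S_kL}y_0$. Jensen's inequality gives $\E\Delta(S)\le D_z+Q_z$. For every continuous $F\ge0$ we have $\E\int_{S_k}^{S_{k+1}}F=h_k\E F(S_{k+1})$. Hence, by Jensen's inequality again,
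\[
\E\Delta(S)=2\E\int_0^S\En(e^{sL}y_0)\,ds=2\sum_kh_k\E\En(e^{S_{k+1}L}y_0)\ge D_z .
\]
By (\ref{mink}), $\E\Delta(S)$ lies between $(\sqrt{D_y}-\sqrt{Q_y})^2$ and $(\sqrt{D_y}+\sqrt{Q_y})^2$. Both are within a factor $\Gamma$ of $D_y-Q_y$.
\end{proof}

\begin{corollary}\label{corC}
Suppose that $\mathcal G$ is strongly connected. Every centralized rule under which $V$ is nonincreasing satisfies
\[
V(t)\le(11/12)^{\lfloor t/(8T)\rfloor}V(0),\qquad\text{and so}\qquad V(64T)\le\tfrac12V(0).
\]
There is an initial state, depending only on $\mathcal G$, from which every such rule has $V(T/1000)>\frac12V(0)$.
\end{corollary}
\begin{proof}
Here $\gamma=1$ and $\Gamma=3+2\sqrt2<6$. For $a>0$,
\[
\E e^{-aS}=\prod_k(1+ah_k)^{-1}\le(1+at)^{-1}.
\]
By Lemma \ref{lem1}, $\|e^{sL}y_0\|^2\le4\cdot4^{-s/T}V(0)$. For $t\ge6T$ we have $4/(1+t\ln4/T)<1/2$, so $\E\Delta(S)\ge\frac12V(0)$ and $V(t)\le\frac{11}{12}V(0)$. Unless consensus has been reached, Lemma \ref{lem1} gives an event in $[6T,8T]$, from which we repeat the argument.

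On $\mathcal X$ the norm of $e^{TL}$ equals $1/2$, so that of $e^{TL/34}$ is at least $2^{-1/34}$. Take a unit vector $y_0$ attaining the latter norm. Then $\Delta(s)\le(\ln4)/34$ for $s\le T/34$. For $t=T/1000$, Markov's inequality gives $\E\Delta(S)\le(\ln4)/34+0.034<1/12$. Now apply the upper bound of Theorem \ref{thmC}.
\end{proof}

\begin{corollary}\label{corN}
Suppose that $\mathcal G$ is strongly connected, and that periodic sampling with a period $h\le1/d$ halves $\|y\|$ in $n$ periods from every initial state. If (\ref{win}) holds with equality and $0<\gamma\le1$, then for every integer $j\ge1$ we have $V(t_k)\le2^{-j}V(0)$ whenever $k\ge384jn/\gamma$.
\end{corollary}
\begin{proof}
The matrix $P=I+hL$ is stochastic with invariant vector $\xi$, so it is a contraction. Also $e^{tL}=\E P^N$ with $N$ Poisson of mean $t/h$. Hence the norm of $e^{tL}$ on $\mathcal X$ is at most $2\E2^{-N/n}\le2e^{-t/(2nh)}$, and $T\le3n/d$. Lemma \ref{lem1} gives $t_k\ge k\gamma/(2d)\ge64jT$, and Corollary \ref{corC} applies.
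\end{proof}

\begin{remark}
The proof of Theorem \ref{thmC} uses only $\langle v,Lv\rangle\le0$. With equality in (\ref{win}) and $\gamma=1$, the sampled system is the minimal residual iteration. The classical bound for that iteration \cite{EES} also depends on the gap of the symmetric part.
\end{remark}

\section{Distributed event-triggered control}
Now every agent has its own triggering times. On component $p$,
\[
\dot y^p=B_pu^p+w^p,\qquad w^p=\sum_{q>p}L^{p,q}u^q .
\]
Between events $\dot e=-\dot y$, and therefore
\begin{equation}\label{energy}
\frac d{dt}\big(\|y^p\|^2-\|e^p\|^2\big)=-2\En_p(u^p)+2\langle u^p,w^p\rangle .
\end{equation}
At an event of agent $i$, the error $e_i$ is reset to zero. The usual analysis bounds the disagreement by $\En/\lambda$ at each instant. After integration in time, much more is true.

\begin{theorem}\label{thmP}
There is an absolute constant $C_0$ with the following property. Suppose that $\mathcal G$ has a spanning tree. For every solution of (\ref{sys}), every component $p$ and all $0\le\alpha<\beta$,
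\[
\int_\alpha^\beta\|u^p\|^2\le C_0\bigg[\int_\alpha^\beta\|e^p\|^2
+T\Big(\|e^p(\alpha)\|^2+\|y^p(\beta)\|^2+\int_\alpha^\beta\En_p(u^p)\Big)
+T^2\int_\alpha^\beta\|w^p\|^2\bigg].
\]
\end{theorem}

The proof regards $u$ as a function of agent and time. We first show that $u$ is nearly invariant under a semigroup adapted to the triggering times. This semigroup is an upwind discretization of continuous control, and we read it as a Markov chain, as is done for transport equations in \cite{DL}. Lemma \ref{lemL2} then transfers the near invariance to continuous control itself.

\begin{proof}
We drop the index $p$. For vector functions on $\R$ write $(v,z)=\int_\R\langle v,z\rangle$ and $\tn v^2=(v,v)$. In these expressions $u$, $e$ and $w$ are taken to be zero outside $[\alpha,\beta)$. We may assume $\tn u>0$.

(1) \emph{The adapted semigroup.} The events of agent $i$ cut $[\alpha,\beta)$ into consecutive intervals $I_{i,1},\dots,I_{i,n_i}$. Let $\Pi_i$ be the orthogonal projection of $L^2(\R)$ onto the span of their indicators. Let $\Pi$ act by $\Pi_i$ on coordinate $i$, and let $\mathcal S$ be its range. Then $\mathcal S$ has finite dimension and contains $u$. For $v\in\mathcal S$ let $v_{i,k}$ be the value of $v_i$ on $I_{i,k}$, and put $v_{i,0}=v_{i,n_i+1}=0$.

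Define $(\mathcal P_sv)(t)=e^{sB}v(t-s)$. As $\delta\downarrow0$, we have $\Pi\mathcal P_\delta=I+\delta G+O(\delta^2)$ on $\mathcal S$, where
\[
(Gv,z)=\int\langle Bv,z\rangle-\sum_i\xi_i\sum_{k=1}^{n_i}(v_{i,k}-v_{i,k-1})z_{i,k}\qquad(v,z\in\mathcal S).
\]
In particular $(\Pi\mathcal P_{T/N})^Nu\to e^{TG}u$ as $N\to\infty$. Also
\begin{equation}\label{diss}
-2(Gv,v)=2\int\En(v)+J(v),\qquad J(v):=\sum_i\xi_i\sum_{k=1}^{n_i+1}(v_{i,k}-v_{i,k-1})^2 .
\end{equation}

(2) \emph{Near invariance under $e^{TG}$.} Let $y_{i,k}$ be the value of $y_i$ at the left end of $I_{i,k}$, and let $y_{i,n_i+1}=y_i(\beta)$. Put $c_{i,k}=y_{i,k}-u_{i,k-1}$. The integral of $(Bu+w)_i$ over $I_{i,k}$ is $y_{i,k+1}-y_{i,k}$. Thus, for $z\in\mathcal S$,
\[
(Gu,z)+(w,z)=\sum_i\xi_i\sum_{k=1}^{n_i}(c_{i,k+1}-c_{i,k})z_{i,k}
=-\sum_i\xi_i\sum_{k=1}^{n_i+1}c_{i,k}(z_{i,k}-z_{i,k-1}).
\]
With $Z=\sum_{i,k}\xi_ic_{i,k}^2$ this gives
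\begin{equation}\label{res}
|(Gu,z)|\le\sqrt{ZJ(z)}+\tn w\,\tn z .
\end{equation}
Here $c_{i,1}=y_i(\alpha)$, and $-c_{i,k+1}$ is the left limit of $e_i$ at the right end of $I_{i,k}$. Integrating (\ref{energy}) and adding the resets therefore yields
\begin{equation}\label{Z}
Z=\|e(\alpha)\|^2+\|y(\beta)\|^2+2\int_\alpha^\beta\En(u)-2(u,w).
\end{equation}
Let $z_r=e^{rG^*}u$. By (\ref{diss}), $\frac d{dr}\tn{z_r}^2\le-J(z_r)$. So $\tn{z_r}\le\tn u$ and $\int_0^TJ(z_r)\,dr\le\tn u^2$. From (\ref{res}) and Cauchy--Schwarz,
\begin{equation}\label{A}
A:=\tn u^2-(u,e^{TG}u)=-\int_0^T(Gu,z_r)\,dr\le\big(\sqrt{TZ}+T\tn w\big)\tn u .
\end{equation}

(3) \emph{Transfer to continuous control.} We claim that
\begin{equation}\label{transfer}
A':=\tn u^2-(u,\mathcal P_Tu)\le85\sqrt A\,\tn u .
\end{equation}
Let $\delta=T/N$, and let $\theta_s$ be the shift $\theta_sf(t)=f(t-s)$. To a sequence of agents $\pi=(i_0,\dots,i_N)$ attach
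\[
\omega_\pi=\xi_{i_0}\prod_{k=1}^N(e^{\delta B})_{i_{k-1}i_k}\ge0,\qquad g_\pi=u_{i_0},\qquad f_\pi=\theta_Tu_{i_N},
\]
and the ordered product $M_\pi=\prod_{k=0}^{N-1}\theta_{k\delta}\Pi_{i_k}\theta_{-k\delta}$. Expanding the matrix products gives
\[
(u,(\Pi\mathcal P_\delta)^Nu)=\sum_\pi\omega_\pi\int g_\pi\,M_\pi f_\pi,\qquad
(u,\mathcal P_Tu)=\sum_\pi\omega_\pi\int g_\pi f_\pi .
\]
Each $M_\pi$ is of the form required in Lemma \ref{lemL2}. Let $\kappa_\pi$ and $\eta_\pi$ be the corresponding quantities. By (\ref{sub}), the number $R=\tn u^2-\frac12\sum_\pi\omega_\pi\kappa_\pi$ lies in $[0,\tn u^2]$. We have
\[
A_N:=\tn u^2-(u,(\Pi\mathcal P_\delta)^Nu)=R+\frac12\sum_\pi\omega_\pi\eta_\pi,\qquad
A'=R+\frac12\sum_\pi\omega_\pi\int(f_\pi-g_\pi)^2 .
\]
In particular $R\le\sqrt{A_N}\,\tn u$. Lemma \ref{lemL2} and Cauchy--Schwarz give
\[
A'\le R+42\sqrt{2A_N}\,\sqrt2\,\tn u\le85\sqrt{A_N}\,\tn u .
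\]
Letting $N\to\infty$ proves (\ref{transfer}).

(4) \emph{Conclusion.} If $p<K$, Definition \ref{defT} gives $A'\ge\frac12\tn u^2$. If $p=K$, write $u=u_\perp+\langle u,\one\rangle\one$. This splitting is orthogonal and is preserved by $e^{TB}$, so $A'\ge\frac12\tn{u_\perp}^2$. Since $\langle y,\one\rangle=0$, we have $|\langle u,\one\rangle|\le\|e\|$. In both cases $A'\ge\frac12(\tn u^2-\tn e^2)$.

If $\tn u^2\le2\tn e^2$, we are done. Otherwise $A'\ge\frac14\tn u^2$, and (\ref{A}) and (\ref{transfer}) give
\[
\tn u\le340^2\big(\sqrt{TZ}+T\tn w\big).
\]
Square this, insert (\ref{Z}), and absorb the term containing $T\tn u\,\tn w$ by Young's inequality.
\end{proof}

\begin{remark}
Unlike Theorem \ref{thmC}, Theorem \ref{thmP} needs the sign structure of a Laplacian. On $\mathbb C^2\cong\R^4$ take $B=\mathrm i\omega I+\left(\begin{smallmatrix}0&-1\\1&-1\end{smallmatrix}\right)$. Then $\En(v)=|v_2|^2\ge0$, and $T$ is finite and independent of $\omega$. Start at $(1,0)$, never resample the second coordinate, and let the sampling period of the first tend to zero. In the limit $u=(e^{\mathrm i\omega t},0)$, $\En(u)=0$ and $\|e\|\le2/\omega$. The inequality fails for large $\omega$ and $\beta$.
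\end{remark}

\subsection{Asymmetric and irreducible topology}
Let $K=1$. The next definition records what a Lyapunov analysis of a triggering rule typically establishes. The function $\chi$ allows for the internal variables of a dynamic rule, and it is zero for a static rule.

\begin{definition}\label{defD}
Let $0<\sigma\le1$ and $H>0$. A solution of (\ref{sys}) is dissipative with margin $\sigma$ and holding time $H$ if there is a locally integrable $\chi\ge0$ such that $W=V+\chi$ satisfies
\begin{equation}\label{D}
W(\beta)+\sigma\int_\alpha^\beta\Big(\En(u)+\frac{\|e\|^2+\chi}H\Big)\le W(\alpha)\qquad(0\le\alpha<\beta).
\end{equation}
\end{definition}

Put $C_1=2C_0+3$, $c=(\ln2)/(4C_1)$ and $\Lambda=(T+H)/\sigma$.

\begin{theorem}\label{thmI}
Suppose that $\mathcal G$ is strongly connected and (\ref{D}) holds. Then
\[
V(t)\le4W(0)\exp\Big(-\frac{c\,\sigma\,t}{T+H}\Big)\qquad(t\ge0).
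\]
\end{theorem}
\begin{proof}
Let $N=W+\|e\|^2\le2\|u\|^2+3\|e\|^2+\chi$. By (\ref{D}),
\[
T\Big(V(\beta)+\int_\alpha^\beta\En(u)\Big)+\int_\alpha^\beta(\|e\|^2+\chi)\le\Lambda W(\alpha).
\]
Theorem \ref{thmP}, with $w=0$, now gives
\begin{equation}\label{datko}
\int_\alpha^\beta N\le C_1\Lambda\big(W(\alpha)+\sigma\|e(\alpha)\|^2\big).
\end{equation}
We finish as in Datko's argument \cite{Dat}. Let $U=W+\frac\sigma2(\|e\|^2-V)$. By (\ref{energy}), and because resets only decrease $\|e\|$, the function $\|e\|^2-V$ grows by at most $2\int\En(u)$ over any interval. Hence $U$ is nonincreasing by (\ref{D}). Also $\frac12(W+\sigma\|e\|^2)\le U\le N$. So (\ref{datko}) gives $(\beta-\alpha)U(\beta)\le2C_1\Lambda U(\alpha)$, and $U$ halves on every interval of length $4C_1\Lambda$. Finally $V\le2U$ and $U(0)\le W(0)$.
\end{proof}

We apply this to a local form of (\ref{win}), which is close in spirit to the dynamic rule of \cite{BN}. For $t\in[t^i_k,t^i_{k+1})$ put
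\[
\phi_i=\frac12\sum_ja_{ij}(\hat x_j-\hat x_i)^2,\qquad\Phi_i(t)=\int_{t^i_k}^t\phi_i ,
\]
and require
\begin{equation}\label{local}
e_i(t)^2\le\gamma\,\Phi_i(t),\qquad t^i_{k+1}-t^i_k\le H .
\end{equation}
Agent $i$ can check this without knowing $\xi$, $T$ or the rest of the graph. By Cauchy--Schwarz, $e_i(t)^2\le2d_i(t-t^i_k)\Phi_i(t)$. So the following rule satisfies (\ref{local}) and has no Zeno behavior: wait for time $\min\{H,\gamma/(2d_i)\}$, then broadcast as soon as $e_i^2\ge\gamma\Phi_i$ or $t-t^i_k=H$.

\begin{corollary}\label{corL}
Suppose that $\mathcal G$ is strongly connected and every agent obeys (\ref{local}), where $0<\gamma<2$. Then
\[
V(t)\le4V(0)\exp\Big(-\frac{c\,(2-\gamma)\,t}{4(T+H)}\Big).
\]
\end{corollary}
\begin{proof}
Let $\sigma=(2-\gamma)/4$, let $s_i$ be the time since the last event of agent $i$, and set
\begin{equation}\label{chi}
\chi=\sum_i\xi_i\Big[\big(\gamma+2\sigma(1-s_i/H)\big)\Phi_i-e_i^2\Big].
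\end{equation}
Each bracket is nonnegative and is reset to zero at an event. So $\chi(0)=0$, and $W$ has no upward jumps. By (\ref{dir}), $\sum_i\xi_i\phi_i=\En(u)$. Between events, (\ref{energy}) therefore gives
\[
\dot W\le-2\sigma\En(u)-\frac{2\sigma}H\sum_i\xi_i\Phi_i .
\]
Since $\|e\|^2+\chi\le2\sum_i\xi_i\Phi_i$, inequality (\ref{D}) follows.
\end{proof}

\begin{remark}
The static trigger of \cite{NC} enforces $e_i^2\le\rho\,\phi_i/(2d_i)$ with $\rho<1$. Then $\frac d{dt}e_i^2\le2|e_i|\sqrt{2d_i\phi_i}\le2\sqrt\rho\,\phi_i$. Hence (\ref{D}) holds with $\chi=0$, $\sigma=1-\sqrt\rho$ and $H=1/(2\min_id_i)$, and Theorem \ref{thmI} applies to this trigger too.
\end{remark}

\subsection{Asymmetric and reducible topology}
For general $K$ we follow \cite{YLC} and use one Lyapunov function for each component. Let $r_p=(\sum_{q>p}\|u^q\|^2)^{1/2}$, so that $\|w^p\|$ is at most a constant times $r_p$. In place of (\ref{D}), assume that there are locally integrable $\chi_p\ge0$ and a constant $b$, of any size, such that $W_p=\|y^p\|^2+\chi_p$ satisfies
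\begin{equation}\label{DR}
W_p(\beta)+\sigma\int_\alpha^\beta\Big(\En_p(u^p)+\frac{\|e^p\|^2+\chi_p}H\Big)\le W_p(\alpha)+b\int_\alpha^\beta r_p\big(r_p+\|u^p\|\big)
\end{equation}
for all $p$ and $0\le\alpha<\beta$.

\begin{theorem}\label{thmR}
Suppose that $\mathcal G$ has a spanning tree and (\ref{DR}) holds with $0<\sigma\le1$ and $H>0$. Then
\[
\max_i|x_i(t)-\nu|^2\le C\exp\Big(-\frac{c\,\sigma\,t}{T+H}\Big)\sum_pW_p(0),
\]
where $c$ is the absolute constant above and $C$ depends on $\mathcal G$, $\sigma$, $H$ and $b$.
\end{theorem}
\begin{proof}
Let $N_p=W_p+\|e^p\|^2$. Below, $b_1,b_2>0$ may depend on $\mathcal G$, $\sigma$, $H$ and $b$. The derivation of (\ref{datko}), now using (\ref{DR}) and keeping the term $w^p$, gives
\[
\int_\alpha^\beta N_p\le C_1\Lambda N_p(\alpha)+b_1\int_\alpha^\beta r_p\big(r_p+\|u^p\|\big).
\]
Since $\|u^q\|^2\le2N_q$ for all $q$, Young's inequality yields
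\[
\int_\alpha^\beta N_p\le2C_1\Lambda N_p(\alpha)+b_2\sum_{q>p}\int_\alpha^\beta N_q .
\]
Multiply by $(1+2b_2)^p$, sum over $p$, and put $N=\sum_p(1+2b_2)^pN_p$. The last terms add up to at most $\frac12\int_\alpha^\beta N$. Hence $\int_\alpha^\beta N\le4C_1\Lambda N(\alpha)$.

Thus $F(t)=\int_t^\infty N$ is finite, and $F\le-4C_1\Lambda\dot F$ almost everywhere. It follows that $F(t)\le4C_1\Lambda N(0)e^{-ct/\Lambda}$. Finally $y_i(t)^2\le\int_t^\infty(y_i^2+\dot y_i^2)$, which is at most a constant times $F(t)$ because $\dot y=Lu$.
\end{proof}

\begin{corollary}
Suppose that $\mathcal G$ has a spanning tree. The conclusion of Theorem \ref{thmR} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Every agent obeys (\ref{local}) with $0<\gamma<2$. Here $\sigma=(2-\gamma)/4$.
\item[(b)] All agents trigger together according to \cite[Theorem 8]{YLC}, that is, $t_{k+1}-t_k\le\gamma\min_p\tau_p(y^p(t_k))$ with $0<\gamma<1$, where components with $y^p(t_k)=0$ are omitted. Here $\sigma=(1-\gamma)/2$ and $H=2T$.
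\end{enumerate}
\end{corollary}
\begin{proof}
(a) Define $\chi_p$ by (\ref{chi}) on component $p$. For links entering the component, use $\frac12(u_i-u_j)^2\le u_i^2+u_j^2$. By (\ref{dir}), $\sum_{i\in p}\xi^p_i\phi_i\le\En_p(u^p)+b'r_p^2$ for a constant $b'$. The computation in Corollary \ref{corL} then gives (\ref{DR}).

(b) Take $\chi_p=0$ and $s=t-t_k$. Unless consensus has been reached, $s\le2T$ by Lemma \ref{lem1}. We have $e^p=-s\dot y^p$ and $s\|B_pu^p\|^2\le\gamma\En_p(u^p)$. By Young's inequality,
\[
\frac{\|e^p\|^2}{2T}\le s\|\dot y^p\|^2\le\frac{1+\gamma}2\En_p(u^p)+b'r_p^2 .
\]
Since $\frac d{dt}\|e^p\|^2=2s\|\dot y^p\|^2$, identity (\ref{energy}) gives (\ref{DR}).
\end{proof}

\begin{remark}
In the reducible case too, $T$ is bounded by a convergence time of continuous control on the whole graph. Extend $\xi^K$ by zeros to a vector $\xi$, and suppose that $\|e^{tL}-\one\xi^\top\|_\infty\le1/8$. Each diagonal block of this matrix has norm at most $1/8$ on $\ell^\infty$. By (\ref{sub}), it has norm at most $2$ on $\ell^1(\xi^p)$. The Riesz--Thorin theorem gives $T\le t$.
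\end{remark}

\section{Examples}
The three examples below are computed exactly.

\noindent{\bf Firstly}, take a continuous-time version of the lifted ring of \cite{DHN}. There are $m=2n$ agents $(k,\pm)$, with $k\in\mathbb Z/n\mathbb Z$ and $n\ge4$. Agent $(k,\pm)$ hears $(k\pm1,\pm)$ with weight $1$ and $(k,\mp)$ with weight $1/n$. The vector $\xi$ is uniform, and the test function $\cos(2\pi k/n)$ gives $\lambda\le2\pi^2/n^2$. On the Fourier mode $\omega=2\pi j/n$, $0\le j<n$, the matrix $L$ acts as
\[
-\Big(1-\cos\omega+\frac1n\Big)I+Q,\qquad
Q=\begin{pmatrix}\mathrm i\sin\omega&1/n\\1/n&-\mathrm i\sin\omega\end{pmatrix}.
\]
If $\omega=0$, the mean-zero vector decays like $e^{-2t/n}$. If $\cos\omega\le0$, the mode decays at least like $e^{-t}$. Otherwise $|\sin\omega|\ge4/n$, and $Q^2=-a^2I$ with $a=(\sin^2\omega-n^{-2})^{1/2}$. Then $\|Q\|/a\le\sqrt{5/3}$, so $e^{tQ}=\cos(at)I+\sin(at)Q/a$ has norm at most $2$. Hence $T\le n\ln4$.

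The estimates based on $\lambda$ guarantee a halving time of order $m^2$ on this graph. Corollary \ref{corC} gives $O(m)$ for every centralized rule with nonincreasing $V$. Corollary \ref{corL} gives $O(m)$ for the asynchronous rule (\ref{local}) with fixed $\gamma$, even when $H=m$.

\medskip
\noindent{\bf Secondly}, take two agents with $a_{12}=a_{21}=1$, so that $T=(\ln2)/2$. Let $H=1$ and $1<\gamma<2$. Under the rule stated after (\ref{local}), both agents broadcast with period $\gamma/2$, and $x_1-x_2$ is multiplied by $1-\gamma$ in each period. As $\gamma\to2$, its decay rate is asymptotic to $2-\gamma$. The linear dependence on $\sigma$ in Theorem \ref{thmI} therefore cannot be improved.

\medskip
\noindent{\bf Finally}, take the undirected tree with unit weights that has two adjacent hubs and two leaves at each hub. The hubs start at $0$. The leaves of the first hub start at $1$ and $-\frac12$, and those of the second at $-1$ and $\frac12$. Use the same rule with $\gamma=1$ and large $H$.

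While the hubs are silent, the leaves broadcast with period $\frac12$. Their held values are their initial values times $\psi(t)=2^{-\lfloor2t\rfloor}$. The hubs have states $\pm\frac12\int_0^t\psi$, and for $t>0$ each hub $i$ satisfies
\[
e_i^2\le\tfrac14\min\{t,1\}^2<\tfrac58\min\{t,\tfrac12\}\le\Phi_i .
\]
So the hubs stay silent until time $H$, while their states approach $\pm\frac12$. The term $H$ in Theorem \ref{thmI} therefore cannot be removed.

\section{Conclusion}
On a fixed directed graph, the speed guaranteed by a dissipative, Zeno-free triggering rule is set by the relaxation time of continuous control. For centralized rules on strongly connected graphs, monotonicity of $V$ alone determines the worst-case halving time up to absolute constants. For asynchronous rules and reducible topologies, a rate of the same order holds when the margin is fixed and the holding time is $O(T)$.

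Three questions remain. The constant $C_0$ produced by our proof exceeds $10^{10}$, so the asynchronous bounds describe the order of the rate and do not predict its value. For strongly non-normal Laplacians the asymptotic exponent of continuous control can be much larger than $1/T$, and we do not show that triggering preserves that exponent. Finally, step (3) in the proof of Theorem \ref{thmP} uses a fixed graph, so switching topologies need a different argument.

\end{document}
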